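\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Minimax sampling schemes for estimating the entropy of several exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of an exponential lifetime is determined by its scale parameter. We study its estimation from $k$ exponential populations with a common scale and unknown locations, when each population has $M$ units available and $n\ge2$ of them are observed to fail. The classical sampling schemes lose one degree of freedom per population, and no estimator lowers the resulting maximum risk. We show that the loss can be removed in the limit by changing the scheme, provided that units may be aged separately and test duration is not charged. For bowl-shaped losses under standard finiteness and attainment assumptions, Type-II censoring is a worst invariant scheme, and it is not minimax once $M>n$. As $M\to\infty$, the minimax risk over all adaptive schemes tends to the minimax risk for known locations. Under squared error loss the difference has exact order $[kn^2\{1+\ln(M/n)\}^2]^{-1}$, uniformly in $k,n,M$. If $M/n\to\infty$ and $\ln(M/n)=o(n)$, the sharp constant is $9/4$. The order is attained by staggering the ages of the units, and the constant is approached by a record scheme with a margin.
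\end{abstract}

\section{Introduction}

Entropy describes how unpredictable a lifetime is. For the two-parameter exponential distribution, the Shannon and R\'enyi entropies differ from the logarithm of the scale parameter by known constants. Their estimation therefore belongs to the theory of scale estimation with an unknown location, begun by Stein \cite{stein} and developed by Brown \cite{brown} and by Brewster and Zidek \cite{bz}. For one exponential population, improvements on the minimum risk invariant estimator (MRIE) were found by Arnold \cite{arnold}, Zidek \cite{zidek} and Brewster \cite{brewster}. Several populations were treated in \cite{maditsui}, and progressive censoring in \cite{madi}. Kourouklis \cite{kour} has recently given a unified treatment of scale and entropy that includes scale mixtures.

Our starting point is the work of Patra, Bajpai and Misra \cite{pbm}. They showed that the MRIE of the common entropy of several exponential populations is inadmissible under bowl-shaped losses. They also observed that complete samples, record values, Type-II censoring and progressive Type-II censoring lead to the same problem. The same reduction holds when the withdrawals at failure times are chosen adaptively \cite{ci}. In each case $n$ failures from a population provide only $n-1$ degrees of freedom for the scale. Improved estimators recover part of the missing information near a chosen origin. They cannot lower the maximum risk, because the MRIE is minimax \cite{kiefer}.

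We ask whether this loss is forced by the unknown locations, or whether it is a defect shared by these schemes. Let the population $\Pi_i$, $i=1,\dots,k$, $k\ge1$, have density
\[
\sigma^{-1}\exp\{-(x-\theta_i)/\sigma\},\qquad x>\theta_i,\quad \theta_i\in\mathbb R,\ \sigma>0 .
\]
From each population we have $M$ units, with independent lifetimes $X_{i1},\dots,X_{iM}$, and we observe exactly $n$ failures, $2\le n\le M$. Put
\[
N=kn,\qquad m=k(n-1),\qquad \Lambda=1+\sum_{y=n+1}^M\frac1y .
\]
Thus $\frac12+\ln(M/n)\le\Lambda\le1+\ln(M/n)$. We write $\Gamma_a$ for a $Gamma(a,1)$ variable, $\le_{st}$ for stochastic order and $C$ for absolute constants.

An estimate $T$ of $\ln\sigma$ incurs the loss $L(T-\ln\sigma)$. The following conditions are assumed throughout.
\begin{itemize}
\item[(i)] $L\ge0$ is continuous, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
\item[(ii)] For $a=m$ and $a=N$, the function $c\mapsto EL(\ln\Gamma_a+c)$ is finite and attains its minimum $r_L(a)$, at $q_0$ and $p_0$ respectively.
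\end{itemize}
The minimax risk of the classical schemes is $r_L(m)$, and it would be $r_L(N)$ if the locations were known. For squared error, $r_L(a)=\psi'(a)$, where $\psi$ is the digamma function.

A \emph{sampling scheme} consists of $N$ rounds. Every unit has an age, initially $-\infty$. (When lifetimes are positive, a negative age just means that the unit has not been started.) In each round, every surviving unit is assigned a continuous nondecreasing age path in $[-\infty,\infty)$ that starts at its present age. At least one path tends to $+\infty$, and the paths are constant in populations that have already produced $n$ failures. The round ends when some unit reaches its lifetime. The paths may depend measurably on the earlier failures and on an independent randomization. Delayed entry, withdrawal, suspension and one-at-a-time testing are all covered. Units and failures are counted, but test duration is not.

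Let $T_{ij}$ be the final age of unit $(i,j)$, and let $X_{i(1)}$ be the smallest \emph{observed} failure age in $\Pi_i$. A nonrandomized scheme is \emph{invariant} if each transformation $X_{ij}\mapsto aX_{ij}+b_i$, $a>0$, preserves the sequence of failed units and changes $T_{ij}$ to $aT_{ij}+b_i$. An estimator is invariant if it then increases by $\ln a$. Complete sampling and ordinary or progressive Type-II censoring, applied to one population after another, are invariant schemes. Define
\[
\mathcal R_L(k,n,M)=\inf_{\text{schemes}}\ \inf_T\ \sup_{\boldsymbol\theta,\sigma}E_{\boldsymbol\theta,\sigma}L(T-\ln\sigma),
\]
where neither the scheme nor the estimator need be invariant. For $L(t)=t^2$ we drop the subscript.

\begin{theorem}\label{main}
Let $k\ge1$ and $2\le n\le M$.
\begin{itemize}
\item[(1)] If $M>n$, then $r_L(N)\le\mathcal R_L(k,n,M)<r_L(m)$. For fixed $k,n$ and $L$, we have $\mathcal R_L(k,n,M)\to r_L(N)$ as $M\to\infty$.
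\item[(2)] Under squared error loss,
\[
\frac1{72\,kn^2\Lambda^2}\le\mathcal R(k,n,M)-\psi'(kn)\le\frac C{kn^2\Lambda^2}.
\]
\item[(3)] If $M/n\to\infty$ and $n^{-1}\ln(M/n)\to0$, then, uniformly in $k$,
\[
\mathcal R(k,n,M)=\psi'(kn)+\frac{9/4+o(1)}{kn^2\ln^2(M/n)}.
\]
\end{itemize}
\end{theorem}

Since $\psi'(m)-\psi'(N)$ is about $1/(kn^2)$, part (3) says that an unknown location costs about $9/\{4\ln^2(M/n)\}$ degrees of freedom instead of one. The procedures giving the upper bounds have constant risk, so their gain is the same at every parameter value.

The source of the gain can be seen with two batches. Start $n$ units from a population, and start the other $M-n$ after a delay $d$. The first failure comes from the second batch with probability $(1-n/M)e^{-nd/\sigma}$. This depends on $\sigma$ but not on the location. Hence the identity of the first unit to fail carries information that a simultaneous start does not provide. Staggered entry is familiar in survival analysis, but we know of no earlier use of it for this purpose.

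Section \ref{s2} derives the generalized Bayes estimator for an arbitrary scheme. Section \ref{s3} shows that no invariant scheme is worse than Type-II censoring. The lower bounds of Theorem \ref{main} are proved in Section \ref{s4} and the upper bounds in Section \ref{s5}. Section \ref{s6} gives some numerical values, and Section \ref{s7} concludes.

\section{Bayes estimator under a general scheme}\label{s2}

The data $\omega$ consist of the randomization and the ordered list of failed units with their lifetimes. They determine all final ages. Put
\[
A_i(a)=\sum_{j=1}^M(T_{ij}-a)^+,\qquad \nu_i(a)=\#\{j:T_{ij}>a\},\qquad S=\sum_{i=1}^kA_i(X_{i(1)}).
\]
We call time on test beyond the location \emph{exposure}. The part of it not counted in $S$ is the sum of the \emph{hidden exposures}
\[
W_i=A_i(\theta_i)-A_i(X_{i(1)})=\int_{\theta_i}^{X_{i(1)}}\nu_i(a)\,da .
\]
Write $V=S/\sigma$, $Z_i=W_i/\sigma$, $U=V+\sum_iZ_i$ and $G=U/V$. For $w>0$ let $\kappa_i(w)=1/\nu_i(a)$, where $a<X_{i(1)}$ solves $A_i(a)-A_i(X_{i(1)})=Sw$. The function $\kappa_i$ is nonincreasing and is determined by the data.

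\begin{lemma}\label{lik}
\begin{itemize}
\item[(1)] Under any scheme, $\omega$ has density
\begin{equation}\label{dens}
\sigma^{-N}\exp\Big\{-\sum_iA_i(\theta_i)/\sigma\Big\}\prod_iI(\theta_i<X_{i(1)})
\end{equation}
with respect to a measure free of the parameters. The variables $A_i(\theta_i)/\sigma$ are independent copies of $\Gamma_n$, so that $U\sim\Gamma_N$.
\item[(2)] Let $P_\omega$ be the posterior for the prior $d\boldsymbol\theta\,d\sigma/\sigma$. Under $P_\omega$, the density of $(V,Z_1,\dots,Z_k)$ is proportional to
\begin{equation}\label{post}
v^{m-1}e^{-v}\prod_ie^{-z_i}\kappa_i(z_i/v),\qquad v>0,\ z_i>0 .
\end{equation}
\item[(3)] For an invariant scheme, (\ref{post}) is also the conditional sampling density given the maximal invariant.
\end{itemize}
\end{lemma}

\pf (1) Simultaneous failures have probability zero. Apart from these, a list compatible with the scheme is observed exactly when the listed units have the listed lifetimes and every other unit has $X_{ij}>T_{ij}(\omega)$. Multiplying densities and survival probabilities gives (\ref{dens}). The dominating measure is the product of the law of the randomization, counting measure and Lebesgue measure, restricted to compatible lists. The same formula holds with separate scales $\sigma/(1+t_i)$, and it integrates to one. Hence $E\exp\{-\sum t_iA_i(\theta_i)/\sigma\}=\prod(1+t_i)^{-n}$.

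(2) Substitute $|d\theta_i|=\sigma\kappa_i(z_i/v)\,dz_i$ and $|d\sigma/\sigma|=dv/v$ in (\ref{dens}).

(3) This is the usual property of the right Haar prior \cite{hb}. Use as coordinates the minima $x_i=X_{i(1)}$, the value $s$ of $S$, and the maximal invariant $\alpha$. The last consists of the labels and the $m$ differences from the minima, divided by $s$. The dominating measure factors as $s^{m-1}ds\,d\boldsymbol x$ times a measure in $\alpha$, and $\kappa_i$ depends only on $\alpha$. For fixed $(\alpha,s)$ we have $\partial W_i/\partial x_i=\nu_i(\theta_i)=1/\kappa_i(W_i/s)$. Changing variables gives (\ref{post}). \epf

Let $T_{i[1]}\ge\dots\ge T_{i[M]}$ be the ordered final ages, and put $\zeta_{iy}=\{A_i(T_{i[y]})-A_i(X_{i(1)})\}^+/S$, with $\zeta_{iy}=\infty$ if $T_{i[y]}=-\infty$. Then $\kappa_i(w)=M^{-1}+\sum_{y>n}I(w\le\zeta_{iy})/\{y(y-1)\}$. So under $P_\omega$ the density of $V$ is proportional to $v^{m-1}e^{-v}\prod_i\phi_i(v)$, where
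\begin{equation}\label{phi}
\phi_i(v)=\int_0^\infty e^{-z}\kappa_i(z/v)\,dz=\frac1M+\sum_{y=n+1}^M\frac{1-e^{-v\zeta_{iy}}}{y(y-1)} .
\end{equation}
Each $\phi_i$ is positive and concave. Factors of the form $1-e^{-v\zeta}$ also occur in the Brewster--Zidek type estimator of \cite{pbm}. Here the withdrawal ages take the place of the fixed origin used there.

\begin{lemma}\label{prop}
The following statements hold under $P_\omega$.
\begin{itemize}
\item[(1)] $U\sim\Gamma_N$, and $U$ is independent of $(Z_1/V,\dots,Z_k/V)$, hence of $G$.
\item[(2)] Given $Z_1,\dots,Z_k$, we have $\Gamma_m\le_{st}V$.
\item[(3)] Given $V$, the $Z_i$ are independent, $Z_i\le_{st}\Gamma_1$, and $\frac14E_\omega(Z_i^2|V)\le\Var_\omega(Z_i|V)\le1$.
\end{itemize}
\end{lemma}

\pf With $w_i=z_i/v$ and $u=v(1+\sum w_i)$, the density (\ref{post}) becomes
\begin{equation}\label{uw}
u^{N-1}e^{-u}\Big(1+\sum_iw_i\Big)^{-N}\prod_i\kappa_i(w_i),
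\end{equation}
which proves (1). The stochastic orders hold because $\kappa_i(z/v)$ is nondecreasing in $v$ and nonincreasing in $z$.

A decreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,l)$. Its squared mean $(El)^2/4$ is therefore at most three quarters of its second moment $El^2/3$. This gives the lower bound in (3). The Laplace transform of $\kappa_i$ is $\phi_i(v)/v$, so
\[
\Var_\omega(Z_i|V=v)=v^2\{\ln(\phi_i(v)/v)\}''=1+v^2(\ln\phi_i)''(v)\le1 .
\]
(This is a case of the varentropy bound for log-concave densities \cite{fmw}.) \epf

Put $D(\omega)=\Var_\omega(\ln G)$. Since $\ln V=\ln U-\ln G$, Lemma \ref{prop} gives
\begin{equation}\label{split}
\Var_\omega(\ln\sigma)=\Var_\omega(\ln V)=\psi'(N)+D(\omega).
\end{equation}
The next lemma shows that $D$ is governed by the hidden exposures.

\begin{lemma}\label{var}
For every $\omega$,
\begin{equation}\label{two}
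\frac{m^2}{4N^3(N+1)}\sum_iE_\omega Z_i^2\le D(\omega)\le\frac C{N^2}\sum_iE_\omega Z_i^2 .
\end{equation}
If $m\ge3$, then also
\begin{equation}\label{sharpup}
D(\omega)\le\frac{N-1}{m-1}\sum_i\Var_\omega(W_i/S).
\end{equation}
\end{lemma}

\pf We omit the subscript $\omega$. Let $b=E(1/G)=EV/N\ge m/N$. The map $t\mapsto e^{-t}$ is $1$-Lipschitz for $t\ge0$, so $\Var(1/G)\le D$. By Lemma \ref{prop},
\[
\frac14\sum_iEZ_i^2\le E\Var(U|V)\le E(U-V/b)^2=\frac{N(N+1)}{b^2}\Var(1/G)\le\frac{N^3(N+1)}{m^2}D .
\]

Suppose $m\ge3$. By Lemma \ref{prop}(2),
\begin{equation}\label{inv}
E(Z_i/V)^2\le\frac{EZ_i^2}{(m-1)(m-2)}<\infty .
\end{equation}
Let $g(x)=E(G\,|\,1/V=x)$. Given $V=v$, the $w_i$ have joint density proportional to $\prod e^{-vw_i}\kappa_i(w_i)$. Differentiation gives $g'(1/v)=\sum_i\Var(Z_i|V=v)\in[0,k]$. Thus $\{g(x)-g(x')\}^2\le k\{g(x)-g(x')\}(x-x')$, and
\[
\Var\,g(1/V)\le k\Cov(G,1/V)=k\Cov(G,G/U)=\frac k{N-1}\Var G .
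\]
It follows that
\[
\frac{m-1}{N-1}\Var G\le E\Var(G|V)\le\sum_i\Var(Z_i/V).
\]
Since $G\ge1$, we have $D\le\Var G$. This proves (\ref{sharpup}). With (\ref{inv}) and $N\le2m$, it also proves the upper bound in (\ref{two}).

Only three pairs $(k,n)$ have $m\le2$. For these, (\ref{uw}) shows that $G-1$ has density $t^{k-1}(1+t)^{-N}h(t)$ with $h$ nonincreasing. The ratio $E\ln^2G/E(1-1/G)^2$ is a weighted mean of the increasing function $\{\ln G/(1-1/G)\}^2$. It is therefore at most its value for constant $h$, which is finite because $m\ge1$. Finally, $D\le E\ln^2G$ and $N(N+1)E(1-1/G)^2=E(\sum Z_i)^2\le k\sum EZ_i^2$. \epf

\begin{example}\label{sq}
For $L(t)=t^2$ the generalized Bayes estimator is
\[
T_1=\ln S-\frac{\int_0^\infty(\ln v)\,v^{m-1}e^{-v}\prod_i\phi_i(v)\,dv}{\int_0^\infty v^{m-1}e^{-v}\prod_i\phi_i(v)\,dv}.
\]
Under an invariant scheme it is the MRIE. By Lemma \ref{lik}(3) and (\ref{split}), its risk is the constant $\psi'(N)+ED(\omega)$.
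\end{example}

\begin{example}
For the linex loss $L(t)=e^{at}-at-1$, with $a\ne0$ and $a>-m$, the corresponding estimator is $T_2=\ln S-a^{-1}\ln E_\omega V^a$.
\end{example}

\section{Improvement upon Type-II censoring}\label{s3}

Under the classical schemes, every unit that is used reaches the smallest failure age of its population. This property characterizes the worst invariant schemes.

\begin{theorem}\label{worst}
Every invariant scheme has an invariant estimator with constant risk at most $r_L(m)$. It has one with risk strictly below $r_L(m)$ if and only if, with positive probability,
\begin{equation}\label{early}
-\infty<T_{ij}<X_{i(1)}\quad\text{for some }(i,j).
\end{equation}
\end{theorem}

\pf An invariant estimator has the form $\ln S+c(\alpha)$. By Lemma \ref{lik}(3), its risk is $E\{E_\omega L(\ln V+c(\alpha))\}$. If (\ref{early}) fails at $\omega$, then all $\zeta_{iy}$ are $0$ or $\infty$. In that case $V\sim\Gamma_m$ under $P_\omega$, and the least conditional risk is $r_L(m)$.

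If (\ref{early}) holds, then $\sum_i\ln\phi_i$ is strictly concave. We use the sign-change argument for dispersive ordering \cite{shaked}. Choose $c$ so that
\[
\Delta(t)=P_\omega(\ln V+c\le t)-P(\ln\Gamma_m+q_0\le t)
\]
vanishes at $t=0$. Up to a constant, the logarithm of the ratio of the two densities is
\[
(e^{-q_0}-e^{-c})e^t+\sum_i\ln\phi_i(e^{-c}e^t),
\]
a strictly concave function of $e^t$. So $\Delta'$ is positive on an interval and negative outside its closure. As $\Delta$ vanishes at $-\infty$, $0$ and $\infty$, it is negative for $t<0$ and positive for $t>0$. Both tails of $\ln V+c$ are thus strictly smaller than those of $\ln\Gamma_m+q_0$. Hence $E_\omega L(\ln V+c)<r_L(m)$. \epf

\section{Lower bounds for the minimax risk}\label{s4}

We first bound the hidden exposure from below. The bound holds at each parameter value, so it applies even to a scheme designed with knowledge of that value.

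\begin{lemma}\label{hidden}
For every scheme, every parameter value and every $i$,
\[
EZ_i^2\ge\Lambda^{-2}\max\{1/3,\ 9-117\Lambda^{-1/4}\}.
\]
\end{lemma}

\pf Fix $i$ and drop this index. Measure ages from $\theta$ in units of $\sigma$. If unit $j$ reaches age $a$, let its rank $R_j(a)$ be its place in the order in which units of this population reach that age, with ties broken by label. As long as $X_j\ge a$, the value of $X_j$ affects neither whether unit $j$ reaches $a$ nor its rank there. Since the hazard rate is one, for any $f\ge0$ we get
\begin{align*}
E[f(R_j(X_j),X_j);\ j\text{ fails}]
&=\int_0^\infty e^{-a}E[f(R_j(a),a)I(T_j\ge a)\,|\,X_j\ge a]\,da\\
&=E\int_0^{T_j^+}f(R_j(a),a)\,da .
\end{align*}
Let $a_y=T_{[y]}^+$. The ranks that occur at an age $a>0$ are exactly those $y$ with $a_y\ge a$. Let $X$ be the smallest failure age, and let $Y$ be the rank at that age of the unit that fails there. Summing over $j$ gives
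\begin{equation}\label{comp}
Ef(Y,X)\le E\sum_{y=1}^M\int_0^{a_y}f(y,a)\,da .
\end{equation}

Write $\bar y=\max(y,n)$, $Q=\bar YX$ and $K=\#\{y:a_y\ge X\}$. Then $K\ge\bar Y$ and
\begin{equation}\label{ZQ}
Z=KX+\sum_{y>K}a_y\ge Q .
\end{equation}
Taking $f(y,a)=I(\bar ya\le w)$ in (\ref{comp}) gives $P(Q\le w)\le w\sum_y1/\bar y=w\Lambda$. So $Q$ is stochastically at least a uniform variable on $(0,1/\Lambda)$. Consequently $EZ^2\ge1/(3\Lambda^2)$ and $E\ln(1/Q)\le1+\ln\Lambda$.

For the second bound we may assume $EZ^2\le9/\Lambda^2$. Then $EZ\le3/\Lambda$, and by (\ref{ZQ}) and Jensen's inequality,
\begin{equation}\label{logK}
E\ln(K/\bar Y)\le E\ln(Z/Q)\le1+\ln3<3 .
\end{equation}
Let $u_y=\sum_{j\le y}1/\bar j$, so that $u_0=0$ and $u_M=\Lambda$. Put $b=\Lambda^{3/4}$ and $h(u)=9/(\Lambda+b-u)^2$. On $[0,\Lambda]$ this function is convex and satisfies
\[
h'=\tfrac23h^{3/2},\qquad h\le9/b^2,\qquad h'\le18/b^3 .
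\]
Take $f(y,a)=\{h(u_{y-1})-\bar y^2a^2\}^+$. Then
\[
\int_0^\infty f(y,a)\,da=h'(u_{y-1})/\bar y\le h(u_y)-h(u_{y-1}).
\]
Use this bound in (\ref{comp}) for $y\le K$. For $y>K$ use $f\le9/b^2$ and (\ref{ZQ}). We obtain
\[
E\{h(u_{Y-1})-Q^2\}\le Eh(u_K)-h(0)+27/(b^2\Lambda).
\]
Now $u_K-u_{Y-1}\le1+\ln(K/\bar Y)$, so (\ref{logK}) gives $E\{h(u_K)-h(u_{Y-1})\}\le72/b^3$. Therefore
\[
EZ^2\ge EQ^2\ge\frac9{(\Lambda+b)^2}-\frac{72}{b^3}-\frac{27}{b^2\Lambda}\ge\frac{9-117\Lambda^{-1/4}}{\Lambda^2}.
\]
\epf

\begin{theorem}\label{lower}
We have $\mathcal R_L(k,n,M)\ge r_L(N)$, and
\[
\mathcal R(k,n,M)\ge\psi'(N)+\Big(1-\frac1n\Big)^2\frac N{N+1}\cdot\frac{\max\{1/3,\ 9-117\Lambda^{-1/4}\}}{4kn^2\Lambda^2}.
\]
Both bounds remain valid if the locations are known to be nonnegative.
\end{theorem}

\pf Fix any scheme. In the submodel $\boldsymbol\theta=\boldsymbol0$, Lemma \ref{lik}(1) shows that $\sum A_i(0)\sim\sigma\Gamma_N$ is sufficient. Its logarithm has a one-dimensional location family. In this family the best invariant estimator is minimax \cite{gs,kiefer}, and its risk is $r_L(N)$. This proves the first bound.

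For the second we use an argument of Hunt--Stein type, given directly because the scheme need not be invariant. Restrict the prior $d\boldsymbol\theta\,d\sigma/\sigma$ to
\[
F_j=\{0\le\theta_i\le e^{2j}\text{ for all }i,\ |\ln\sigma|\le j\}
\]
and normalize it. Let $E_j$ refer to the resulting joint law of parameters and data. The posterior is $P_\omega(\cdot\,|F_j)$. Put $\gamma_j(\omega)=P_\omega(F_j^c)$.

We claim that $E_j\gamma_j\to0$. Given $\omega$, draw $(\boldsymbol\theta',\sigma')$ from $P_\omega$. With $\xi_{il}=(X_{il}-\theta_i)/\sigma$, which are standard exponential, we have
\[
0\le(X_{i(1)}-\theta_i)/\sigma\le\max_l\xi_{il},\qquad \min_{l\ne l'}|\xi_{1l}-\xi_{1l'}|\le S/\sigma\le U .
\]
By Lemma \ref{prop}, we also have $\Gamma_m\le_{st}S/\sigma'\le_{st}\Gamma_N$ and $0\le(X_{i(1)}-\theta_i')/\sigma'\le_{st}\Gamma_1$. So $\ln(\sigma'/\sigma)$ and $(\boldsymbol\theta'-\boldsymbol\theta)/\sigma$ are tight, uniformly in $j$. The point $(\boldsymbol\theta,\ln\sigma)$ is uniform on its box and $\sigma\le e^j$. Hence the probability that $(\boldsymbol\theta',\sigma')\notin F_j$ tends to zero, which is the claim.

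Under $P_\omega$, the fourth moments of $\ln V$ and $Z_i$ are bounded uniformly in $\omega$. When $\gamma_j\le1/2$, the Cauchy--Schwarz inequality shows that conditioning on $F_j$ changes $\Var_\omega(\ln V)$ and $E_\omega Z_i^2$ by $O(\gamma_j^{1/2})$. By (\ref{split}) and (\ref{two}), the Bayes risk is at least
\[
E_j\Big[I(\gamma_j\le1/2)\Big\{\psi'(N)+\frac{m^2}{4N^3(N+1)}\sum_iZ_i^2\Big\}\Big]-o(1).
\]
Since $Z_i\le U\sim\Gamma_N$, removing the indicator changes this by $o(1)$. Apply Lemma \ref{hidden} and let $j\to\infty$. \epf

As $N\ge n\ge2$, Theorem \ref{lower} contains all the lower bounds in Theorem \ref{main}.

\section{Special sampling schemes}\label{s5}

We now construct two invariant schemes. The first attains the optimal order for all $k,n,M$. The second approaches the optimal constant.

\subsection{Progressive Type-II censoring with staggered entry}

Treat the populations one after another, and suppose first that $n\ge3$. Run two pilot units to failure, and let $s$ be the absolute difference of their lifetimes. There remain $M'=M-2$ units, from which $n'=n-2$ failures are required. For $1\le y\le M'$ put
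\[
\lambda_y=1+\sum_{j=\max(y,n')+1}^{M'}\frac1j,\qquad \Lambda'=\lambda_1\ge\Lambda,\qquad B_y=(\Lambda'/\lambda_y)^3-1 .
\]
Define delays by $d_1=0$ and $d_{y+1}=d_y+(B_{y+1}-B_y)/y$. Then $d_1=\dots=d_{n'}=0$ and
\begin{equation}\label{B}
\sum_{j\le y}(d_y-d_j)=B_y .
\end{equation}
Give unit $y$ the age $t-sd_y$ at time $t$. At the first failure, retain $n'-1$ survivors among the units $1,\dots,n'$, withdraw all others, and run the retained units to failure.

For $n=2$, use a single pilot unit, with failure age $x_0$, and take $n'=1$, $M'=M-1$. Give unit $y$ the age $x_0-s(1+d_y)$, where $s$ now decreases from $\infty$ to $0$. If there is no failure by $s=0$, age all units together from $x_0$. Stop at the first failure. Both versions are invariant. The version for $n\ge3$ needs only delayed starts and withdrawals.

\begin{theorem}\label{stag}
Under this scheme $EZ_i^2\le C/\Lambda^2$, and the squared error risk of $T_1$ is at most $\psi'(N)+C/(kn^2\Lambda^2)$. Under the general loss $L$, some invariant estimator has risk below $r_L(m)$ whenever $M>n$. For fixed $k$ and $n$, the constant risk of $\ln S+p_0$ tends to $r_L(N)$ as $M\to\infty$.
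\end{theorem}

\pf Take $\theta_i=0$, $\sigma=1$ and first $n\ge3$. Consider the moment of the first failure after the pilot. Let $J$ be the failing unit and $x$ its age. Let $K$ be the number of the $M'$ units with positive age, and let $\xi$ be their total exposure. Each unit with positive age has hazard rate one. Thus $\xi\sim\Gamma_1$ independently of $s$, and given $(s,\xi)$ the label $J$ is uniform on $\{1,\dots,K\}$.

By (\ref{B}) we have $\xi\ge sB_K$, and $\xi\le sB_{K+1}$ if $K<M'$. The exposure of these units above age $x$ is $sB_J$. So their exposure below $x$ is $W'=\xi-sB_J\ge x$, and the rest of the test does not change it. The pilot units add at most $2x$. Hence $Z_i\le3W'$.

We claim that
\begin{equation}\label{Wp}
W'\le48\,\Lambda^{-1}s(1+\xi/s)^{4/3}\{1+\ln(K/J)\}.
\end{equation}
Note that $\Lambda'/\lambda_K\le(1+\xi/s)^{1/3}$. If $K=M'$, then $\lambda_K=1$, and
\[
W'\le\xi\le s(1+\xi/s)^{4/3}/\Lambda' .
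\]
If $K<M'$, then $\lambda_{K+1}\ge\lambda_K/2$ and $\lambda_J-\lambda_{K+1}\le1+\ln(K/J)$. The mean value theorem gives
\[
W'\le s(B_{K+1}-B_J)\le\frac{3s\Lambda'^3}{\lambda_{K+1}^4}(\lambda_J-\lambda_{K+1})\le\frac{48s}{\Lambda'}\Big(\frac{\Lambda'}{\lambda_K}\Big)^4\{1+\ln(K/J)\}.
\]
This proves (\ref{Wp}). The conditional second moment of $1+\ln(K/J)$ is at most $\int_0^1(1-\ln t)^2dt=5$. Also $s\sim\Gamma_1$, so $E\{s^{-2/3}(s+\xi)^{8/3}\}<\infty$. Thus $EZ_i^2\le C/\Lambda^2$.

For $n=2$, the variables $x_0$ and $\xi$ are independent copies of $\Gamma_1$. Put $s_0=x_0/(1+d_{M'})$. If $K<M'$, the failure occurs at some $s\in[s_0,x_0]$. The ages then have the same form as before, so (\ref{Wp}) holds. The conditional probability of $J=y\le K$ is proportional to $1+d_y$. Thus $J$ is stochastically at least uniform, and the bound $5$ still applies. If $K=M'$, then $\xi\ge s_0B_{M'}$ and $W'\le\xi\le s_0(1+\xi/s_0)^{4/3}/\Lambda'$. Together these give
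\[
EZ_i^2\le C\Lambda^{-2}E\{s_0^{-2/3}(x_0+\xi)^{8/3}\}.
\]
The last expectation is bounded, because $\Lambda'/\lambda_y\le1+\ln y$ implies
\[
d_{M'}\le3\sum_{y\ge1}\frac{\{1+\ln(y+1)\}^3}{y(y+1)}<\infty .
\]

The bound on the risk of $T_1$ now follows from Example \ref{sq}, (\ref{two}) and Lemma \ref{lik}(3). If $M>n$, the event $K<M'$ has positive probability and implies (\ref{early}), so Theorem \ref{worst} applies. Finally, as $M\to\infty$, $V=U-\sum Z_i$ converges in law to $\Gamma_N$. We have $\Gamma_m\le_{st}V\le_{st}\Gamma_N$, so conditions (i) and (ii) make $L(\ln V+p_0)$ uniformly integrable. Its mean therefore tends to $r_L(N)$. \epf

This completes the proof of parts (1) and (2) of Theorem \ref{main}.

\subsection{Record values with a margin}

In sampling for lower records, units are tested one at a time and each is stopped at the smallest failure age seen so far \cite{glick,sw}. We stop each unit slightly earlier. Records that must be broken by a fixed margin were introduced in \cite{bbp}. Our margin varies like the threshold in a full-information stopping problem \cite{gm}.

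Fix $0<\eta<1/2$, and let $n$ be large. Put $n_0=\lceil(1-\eta)n\rceil$, $\beta=3/(1-\eta)^2$ and $b=6\beta/\eta$. For $n\le y\le M$ we now define
\[
\lambda_y=1+\sum_{j=y+1}^M\frac1j,\qquad \ell_y=\frac\beta{b+\lambda_y}\le\frac\eta6,\qquad h_y=\frac{\ell_y}y .
\]
\begin{itemize}
\item[(a)] In each population, age the units $1,\dots,n$ together until $n_0$ have failed, and suspend the survivors. Let $S_0$ be the value of $S$ when this has been done for all populations, and put $s=S_0/\{k(n_0-1)\}$.
\item[(b)] In each population, set $c_n=x_0-sh_n$, where $x_0$ is its first failure age. For $y=n+1,\dots,M$ in turn, test unit $y$ up to age $c_{y-1}$. If it fails at age $x$, put $c_y=x-sh_y$. Otherwise withdraw it and put $c_y=c_{y-1}$. Stop if the $n$th failure occurs.
\item[(c)] If failures are still needed, resume the suspended units until the $n$th failure.
\end{itemize}
This scheme is invariant.

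\begin{theorem}\label{rec}
Fix $\eta$, and suppose that $\Lambda\to\infty$ and $\Lambda/n\to0$. Under this scheme, uniformly in $k$, the squared error risk of $T_1$ is at most
\[
\psi'(N)+\frac{1+o(1)}{kn^2\Lambda^2}\cdot\frac{9(1+\eta)}{4(1-\eta)^8}.
\]
\end{theorem}

\pf Consider one population and drop its index. Let $Y$ be the last unit to fail in stage (b), with $Y=n$ if there is none. The quantity $s\ell_Y/(2S)$ is an invariant statistic, and $S\ge S_0$. By (\ref{sharpup}), Lemma \ref{lik}(3) and symmetry between populations,
\begin{equation}\label{red}
ED(\omega)\le\frac{N-1}{m-1}\cdot\frac{E(W/s-\ell_Y/2)^2}{k(n_0-1)^2}.
\end{equation}

As usual under Type-II censoring, $S_0\sim\sigma\Gamma_{k(n_0-1)}$ independently of the first failure ages. Condition on $s$, and measure ages from $\theta$ in units of $s$. Then $X_{n+1},\dots,X_M$ are exponential with rate $\rho=s/\sigma$, the variable $x_0$ is exponential with rate $n\rho$, and all are independent. Assume for now that $|\rho-1|\le\eta$, and let stage (b) run through all $M-n$ units whatever the number of failures.

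\emph{Step 1: the probability that the censoring age is still above the location.} Put $\pi_y=P(c_y>0)$. Then $\pi_n=e^{-\rho\ell_n}\ge1/2$, and $\pi_y\ge\pi_{y-1}(1-\rho h_y)$ for $y>n$. Since $\rho\ell_y\le1/2$, this gives $y\pi_y\ge(y-1)\pi_{y-1}+\pi_{y-1}/2$. Summing,
\begin{equation}\label{sum}
n+\sum_{j=n}^{y-1}\pi_j\le2y\pi_y .
\end{equation}
The age $c_{y-1}$ equals $x_0-h_n$, or equals $X_j-h_j$ for some $n<j<y$ with $c_{j-1}>0$. A union bound and (\ref{sum}) give
\[
P(0<c_{y-1}\le h_y)\le\rho h_y\Big(n+\sum_{j=n}^{y-2}\pi_j\Big)\le2\rho\ell_y\pi_{y-1}.
\]
If $c_{y-1}>h_y$ and $X_y\le h_y$, then $c_y\le0$. Since $3\rho\ell_y\le\eta$, it follows that
\[
\pi_{y-1}-\pi_y\ge\pi_{y-1}(1-2\rho\ell_y)(1-e^{-\rho h_y})\ge(1-\eta)^2h_y\pi_{y-1}=\frac{3\pi_{y-1}}{y(b+\lambda_y)}.
\]
Now $\ell_y/\ell_{y-1}=1+1/\{y(b+\lambda_y)\}$ and $1-3t\le(1+t)^{-3}$ for $t\ge0$. Hence
\begin{equation}\label{surv}
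\pi_y\le(\ell_n/\ell_y)^3 .
\end{equation}

\emph{Step 2: the hidden exposure.} Let $X$ be the smallest failure age. The units $1,\dots,Y$ reach $X$, and all later units stop at $c_M=X-h_Y$. If $c_M\le0$, then $X\le h_Y$ and $W=YX$. Using (\ref{surv}) and $\ell_y/\ell_{y-1}\le1+1/n$, we obtain
\begin{align*}
E[(W-\ell_Y/2)^2;\,c_M\le0]
&\le n\rho\int_0^{h_n}\Big(nx-\frac{\ell_n}2\Big)^2dx+\sum_{y>n}\pi_{y-1}\rho\int_0^{h_y}\Big(yx-\frac{\ell_y}2\Big)^2dx\\
&=\frac\rho{12}\Big(\ell_n^3+\sum_{y>n}\frac{\pi_{y-1}\ell_y^3}y\Big)
\le\frac\rho{12}\Big(1+\frac1n\Big)^3\ell_n^3\Lambda\\
&\le\frac{(1+\eta)(1+1/n)^3\beta^3}{12\Lambda^2}.
\end{align*}
If $c_M>0$, then $W=Mc_M+\ell_Y$. The age $c_M$ is below all $M$ lifetimes, so $Mc_M$ is at most an exponential variable with rate $\rho$. By (\ref{surv}), $\pi_M\le\{(b+1)/\Lambda\}^3$. H\"older's inequality bounds the contribution of this case by $O(\pi_M^{3/4})=O(\Lambda^{-9/4})$.

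\emph{Step 3: the exceptional event.} The calculation above describes the actual scheme unless $|\rho-1|>\eta$ or the unrestricted stage (b) has at least $n-n_0$ failures. By Chernoff's bound, the first event has probability exponentially small in $n$, uniformly in $k$. Every failure in stage (b) is a lower record of $X_1,\dots,X_M$. The record indicators are independent with means $1/y$. So the second event has probability at most $\exp\{(e-1)\Lambda-\eta n+1\}$, which is also exponentially small.

In the original units, $W/s\le A(\theta)/(\sigma\rho)$ and $A(\theta)/\sigma\sim\Gamma_n$. Since $E\rho^{-8}$ is bounded for large $n$, we have $E(W/s)^4=O(n^4)$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(n^{-2})$, which is $o(\Lambda^{-2})$.

Thus $E(W/s-\ell_Y/2)^2\le\{(1+\eta)\beta^3/12+o(1)\}\Lambda^{-2}$. Substitution in (\ref{red}) proves the theorem. \epf

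Letting $\eta\downarrow0$ and using Theorem \ref{lower} proves part (3) of Theorem \ref{main}.

\section{Numerical comparison}\label{s6}

Under squared error loss, the percentage risk improvement (PRI) of the staggered scheme over the classical MRIE tends to $100\{1-\psi'(N)/\psi'(m)\}$ as $M\to\infty$. Table \ref{tab} compares this limit with the largest simulated improvements in Table 1 of \cite{pbm}. The latter need no spare units, but they occur only at particular locations.

\begin{table}[h]
\centering
\caption{Percentage risk improvement for $k=2$}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
$n$ & 4 & 6 & 8\\ \hline
Largest PRI in Table 1 of \cite{pbm} & 11.7 & 7.8 & 6.3\\
Limiting PRI of the staggered scheme, at all parameter values & 26.6 & 17.4 & 12.9\\ \hline
\end{tabular}
\end{table}

The limit is approached slowly, but the extra information is already appreciable for moderate $M/n$. In the two-batch test of the Introduction, put $q=1-n/M$ and $\ell=nd/\sigma$. The batch of the first failure is a Bernoulli observation with Fisher information $q\ell^2/(e^\ell-q)$ about $\ln\sigma$. At $\ell=2$ this is $0.29$ for $M=2n$ and $0.55$ for $M=10n$. A full degree of freedom has information $1$.

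\section{Conclusions}\label{s7}

The loss of one degree of freedom per population is a property of the classical sampling schemes, and no invariant scheme has a larger best invariant risk. With the same number of failures and enough spare units, the entropy can be estimated almost as well as if all locations were known, uniformly over the parameter space. For squared error loss we found the order of the remaining cost for all $k,n,M$, and its sharp constant when $M/n\to\infty$ with $\ln(M/n)=o(n)$. We have not determined the constant for fixed $n$, nor the best scheme when test duration is also charged.

\end{document}
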